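# A short proof of $\mathcal C^1$ approximation by recurrent discrete-time LIF spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the approximation theorem for recurrent discrete-time leaky integrate-and-fire networks in Herrmann's thesis. The theorem approximates a $\mathcal C^1$ function on a compact set $\Omega\subset\mathbb R^n$, using $n+1$ neurons in the first layer and $n+1$ neurons per grid cell in the second. Our network needs one clock neuron and no connections between cells, and its output has a closed form.

We obtain the stated widths for every $\Omega$, and the stated latency whenever $\Omega$ is a box. For other sets, the diameter of $\Omega$ in the latency formula is replaced by that of its bounding box. Some correction is unavoidable: with the derivative measured in the operator norm, the formula as printed fails for the identity on a high-dimensional ball.

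## 1 Introduction

A spiking neural network can spend time steps as well as neurons on a computation. For discrete-time leaky integrate-and-fire networks (d.t. LIF-SNNs), [Nguyen et al., 2025] proved universal approximation with a single time step and wide layers. Theorem 3.2 of [Herrmann, n.d.] states that recurrent networks (r. d.t. LIF-SNNs) can trade width for latency when the target is continuously differentiable. This is the theorem we reprove. The thesis also announces a bound on the number of output values, but does not formulate it as a theorem, and we do not treat it.

The construction in the thesis uses four clock neurons, shuts down the first layer, lets grid cells inhibit one another, and replays stored local coordinates. Its verification draws on five lemmas and has thirteen steps, many of them unfinished in the available draft. We replace it by a table with four rows, three short checks and a telescoping sum. The effect of recurrence on $\mathcal C^1$ approximation is also studied in [Fono et al., 2026]. Only the abstract of that paper was available to us, so our comparison is with the thesis.

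From the thesis we keep the Taylor polynomials at cell centres, the rate coding of coordinates, the use of a clock, and the groups of $n+1$ neurons. The floor formula for spike counts is standard in the conversion of artificial to spiking networks [Rueckauer et al., 2016], [Bu et al., 2023]. Numbering grid cells by a single integer is familiar from ReLU approximation, e.g. [Shen et al., 2020]. Memory through self-excitation and blocking through inhibition go back to [McCulloch and Pitts, 1943]. Our contribution is to combine these devices so that the cell is fixed early and the coordinates never have to be stored.

Section 2 explains the idea and defines the model. Section 3 contains the whole proof. Section 4, which the proof does not use, shows why the printed latency needs a correction on general compact sets.

## 2 Motivation and definitions

### 2.1 Motivation

A non-leaky neuron with constant input $z\in[0,1)$ fires $\lfloor tz\rfloor$ times in $t$ steps. After only $K$ steps, the spike counts therefore tell us exactly which of $K^n$ grid cells contains the input. All later spikes can be passed to the decoder as they arrive.

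It is also unnecessary to single out the correct cell. If that cell has number $J$, we let every group with number $j\ge J$ pass on the spikes. The decoder assigns to group $j$ the difference of two consecutive affine pieces, so only the piece with number $J$ survives. Each group then needs just one threshold test.

### 2.2 Definitions

We use the model of [Herrmann, n.d.], with direct encoding and membrane potential outputs. Write $[n]=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)$. The floor function and $H=\mathbb 1_{[0,\infty)}$ act componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm.

**Definition 2.1.** A **r. d.t. LIF-SNN** $\Phi$ with $L$ hidden layers, widths $(n_0,\dots,n_{L+1})$ and $T$ time steps processes $x\in\mathbb R^{n_0}$ as follows. For $l\in[L]$ and $t\in[T]$, put $s^{[0]}(t)=x$, $s^{[l]}(0)=0$ and

$$
\begin{aligned}
i^{[l]}(t)&=\alpha^{[l]}i^{[l]}(t-1)+W^{[l]}s^{[l-1]}(t)+V^{[l]}s^{[l]}(t-1),\\
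p^{[l]}(t)&=\beta^{[l]}u^{[l]}(t-1)+i^{[l]}(t)+b^{[l]},\\
s^{[l]}(t)&=H\big(p^{[l]}(t)-\vartheta^{[l]}\mathbf 1\big),\\
u^{[l]}(t)&=p^{[l]}(t)-\vartheta^{[l]}s^{[l]}(t).
\end{aligned}\tag{1}
$$

The network **realizes** the function

$$R(\Phi)(x)=\sum_{t=1}^T a_t\big(W^{[L+1]}s^{[L]}(t)+b^{[L+1]}\big).$$

Here $\alpha^{[l]},\beta^{[l]}\in[0,1]$ and $\vartheta^{[l]}>0$. The weight matrices, the biases, the initial values $i^{[l]}(0),u^{[l]}(0)\in\mathbb R^{n_l}$ and the numbers $a_t$ are arbitrary real parameters.

**Remark 2.1.** Our construction takes $\alpha^{[l]}=0$, $i^{[l]}(0)=0$ and $\beta^{[l]}=\vartheta^{[l]}=1$. A neuron is then specified by its initial potential and its **drive**, which is its component of $i^{[l]}(t)+b^{[l]}$. The drive can be any affine function of $s^{[l-1]}(t)$ and $s^{[l]}(t-1)$. Equations (1) become a single rule: *add the drive to the potential, and if the result is at least $1$, fire and subtract $1$.*

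## 3 Structure of the approximating network

Theorem 3.2 of [Nguyen et al., 2025] approximates a Lipschitz function by a step function, with $O(\varepsilon^{-1})$ and $O(\varepsilon^{-n})$ neurons in the two hidden layers. Like [Herrmann, n.d.], we use affine pieces instead. We first fix the quantities that measure their cost.

Let $U\subset\mathbb R^n$ be open, $f\in\mathcal C^1(U,\mathbb R^m)$ and $\Omega\subset U$ compact. If $f$ is constant on $\Omega$, the decoder bias represents it exactly with any widths and latency, so we exclude this case.

Let $B$ be the smallest closed axis-parallel box containing $\Omega$. If $B\not\subset U$, first multiply $f$ by a smooth cutoff that equals $1$ on $\Omega$ and has compact support in $U$, and extend by zero. The constants below then refer to this extension. The thesis uses the same convention for its enclosing cube, which contains $B$.

Put

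$$D=\operatorname{diam}_2(B)\le\sqrt n\,\operatorname{diam}_\infty(\Omega),\qquad \Gamma=\max_{x\in B}\|df_x\|.$$

Let $\omega$ be a modulus of continuity of $df$ on $B$. That is, $\|df_x-df_y\|\le\omega(\|x-y\|)$ on $B$, and $\omega(t)\to\omega(0)=0$ as $t\to0$. For $\xi>0$, set $\omega^\dagger(\xi)=\inf\{t\ge0:\omega(t)>\xi\}\in(0,\infty]$.

**Theorem 3.1.** *In this setting, let $\mu,\nu>0$ and*

$$K=\min_{\substack{\xi,\theta>0\\ \xi\theta=\mu}}\left\lceil\frac{\sqrt n\,\operatorname{diam}_\infty(\Omega)}{2\min(\omega^\dagger(\xi),\theta)}\right\rceil,\qquad T_r=\left\lceil\frac DK\,\frac{\Gamma}{2\nu}\right\rceil .$$

*There is a r. d.t. LIF-SNN $\Phi$ with $L=2$ and*

$$T=(K+1)T_r+1,\qquad n_1=n+1,\qquad n_2=K^n(n+1)$$

*such that*

$$\sup_{x\in\Omega}\|R(\Phi)(x)-f(x)\|\le\mu+\nu .$$

*More generally, every integer $T>\max\big(K,\Gamma D/(2\nu)\big)$ is admissible.*

**Remark 3.1.** The thesis states the theorem with $L=3$ and $n_2=K^n(n+1)+3$. To get exactly these numbers, add three unconnected neurons to the second layer. Then append a layer with initial potential $0$ and drive $s^{[2]}(t)$, which copies the second layer.

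The thesis also prints $\operatorname{diam}(\Omega)$ in place of $D$. With Euclidean diameters, the two agree if $\Omega$ is a box or $n=1$, and they always differ by a factor of at most $\sqrt n$. Corollary 4.1 shows that the printed version is false in general. Rounding $T_r$ up is only a convenience, see Remark 3.2.

All the work on the network is in the following exact formula.

**Lemma 3.1.** *Let $1\le K<T$ be integers, and let $g_q:\mathbb R^n\to\mathbb R^m$ be affine for each $q\in\{0,\dots,K-1\}^n$. There is a r. d.t. LIF-SNN $\Psi$ with $T$ time steps, $L=2$, $n_1=n+1$ and $n_2=K^n(n+1)$ such that*

$$R(\Psi)(z)=g_{\lfloor Kz\rfloor}\left(\frac{\lfloor Tz\rfloor+\frac12\mathbf 1}{T}\right)\qquad\text{for all }z\in[0,1)^n .$$

*Proof of Lemma 3.1.* Put $M=\sum_{k=1}^nK^{k-1}$. For $k\in[n]$ and $0\le j<K^n$, we take the following neurons, each named after its spike train.

| Layer | Neuron | Initial potential | Drive at time $t$ |
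|---|---|---|---|
| 1 | rate neuron $r_k$ | $0$ | $z_k$ |
| 1 | clock $c$ | $-K$ | $1$ |
| 2 | latch $\ell_j$ | $-j$ | $\sum_{k}K^{k-1}r_k(t)-Mc(t)+(M+1)\ell_j(t-1)$ |
| 2 | gate $\gamma_{j,k}$ | $0$ | $r_k(t)-\ell_j(t-1)$ |

Write $r=(r_k)_k$ and $\gamma_j=(\gamma_{j,k})_k$. Let $q(j)\in\{0,\dots,K-1\}^n$ be the digit vector of $j$, so that $j=\sum_kK^{k-1}q(j)_k$. Given $z$, let $J$ be the index with $q(J)=\lfloor Kz\rfloor$.

1. **First layer.** The clock fires exactly at the times $t>K$. The potential of $r_k$ after step $t$ lies in $[0,1)$ and equals $tz_k$ minus the number of its spikes so far. Hence
$$r(1)+\dots+r(t)=\lfloor tz\rfloor.\tag{2}$$

2. **Latches.** If $t\le K$ and $\ell_j$ has not fired before time $t$, its potential before reset is $-j+\sum_kK^{k-1}\lfloor tz_k\rfloor$. This expression is nondecreasing in $t$ and equals $J-j$ at $t=K$. So $\ell_j$ fires by time $K$ if and only if $j<J$.

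   After a spike, the potential is nonnegative and the next drive is at least $1$, so the latch keeps firing. Without an earlier spike, the drive at a time $t>K$ is at most $0$, so the latch cannot start firing. Thus $\ell_j(t)=1$ for all $t\ge K$ if $j<J$, and $\ell_j$ never fires if $j\ge J$.

3. **Gates.** If $j\ge J$, the drive of $\gamma_{j,k}$ is $r_k(t)\in\{0,1\}$, so $\gamma_j(t)=r(t)$ for all $t$. In every case the drive is an integer at most $1$, so the potential after each step is an integer at most $0$. If $j<J$ and $t>K$, the drive is at most $0$, and therefore $\gamma_j(t)=0$.

It remains to choose the decoder. Define affine maps, independent of $z$, by

$$h_j(y)=g_{q(j)}\left(\frac{q(j)+(T-K)y+\frac12\mathbf 1}{T}\right)\quad(0\le j<K^n),\qquad h_{K^n}=0,$$

and write $h_j(y)-h_{j+1}(y)=A_jy+b_j$. Choose $W^{[3]}$ and $b^{[3]}$ so that

$$W^{[3]}s^{[2]}(t)+b^{[3]}=\sum_{j=0}^{K^n-1}\Big(A_j\gamma_j(t)+\big(1-\ell_j(t)\big)b_j\Big).$$

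For $t>K$, steps 2 and 3 show that this equals

$$\sum_{j=J}^{K^n-1}(h_j-h_{j+1})(r(t))=h_J(r(t)).$$

Take $a_t=0$ for $t\le K$ and $a_t=1/(T-K)$ for $t>K$. Affine maps commute with averages, so (2) gives

$$R(\Psi)(z)=h_J\left(\frac{\lfloor Tz\rfloor-\lfloor Kz\rfloor}{T-K}\right)=g_{\lfloor Kz\rfloor}\left(\frac{\lfloor Tz\rfloor+\frac12\mathbf 1}{T}\right).\qquad\square$$

*Proof of Theorem 3.1.* Let $T>\max(K,\Gamma D/(2\nu))$ be an integer. This covers $T=(K+1)T_r+1$, because $T_r\ge1$ and $KT_r\ge\Gamma D/(2\nu)$. Fix $\xi,\theta$ attaining the minimum that defines $K$, and choose $\delta\in(0,1)$ with

$$\Gamma D\Big(\frac1{2T}+\delta\Big)\le\nu.$$

Let $\psi$ be the coordinatewise affine map taking $[0,1]^n$ onto $B$, so that $\|\psi(z)-\psi(z')\|\le D\|z-z'\|_\infty$. Let $\zeta:B\to[0,1]^n$ be its affine right inverse, with $\zeta_k=0$ if the $k$-th side of $B$ has length zero. Define the cell centres and their Taylor polynomials by

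$$x_q=\psi\Big(\frac{q+\frac12\mathbf 1}{K}\Big),\qquad P_q(y)=f(x_q)+df_{x_q}(y-x_q).$$

Apply Lemma 3.1 with $g_q=P_q\circ\psi$, and feed the network with $z=(1-\delta)\zeta(x)$, which lies in $[0,1)^n$ for $x\in B$. This affine substitution is absorbed into $W^{[1]}$ and $b^{[1]}$. Call the result $\Phi$.

For $x\in B$, put $q=\lfloor Kz\rfloor$, $y=\psi(z)$ and $\hat y=\psi\big((\lfloor Tz\rfloor+\frac12\mathbf 1)/T\big)$. Then $R(\Phi)(x)=P_q(\hat y)$ and

$$\|\hat y-y\|\le\frac D{2T},\qquad\|y-x\|\le\delta D,\qquad\|y-x_q\|\le\frac D{2K}\le\min(\omega^\dagger(\xi),\theta).$$

Every interior point $w$ of the segment from $x_q$ to $y$ satisfies $\|w-x_q\|<\omega^\dagger(\xi)$, and hence $\|df_w-df_{x_q}\|\le\xi$. The mean value inequality for $f-P_q$ gives $\|P_q(y)-f(y)\|\le\xi\theta=\mu$. Since $P_q$ and $f$ are $\Gamma$-Lipschitz on the convex set $B$,

$$
\begin{aligned}
\|R(\Phi)(x)-f(x)\|&\le\|P_q(\hat y)-P_q(y)\|+\|P_q(y)-f(y)\|+\|f(y)-f(x)\|\\
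&\le\frac{\Gamma D}{2T}+\mu+\Gamma D\delta\;\le\;\mu+\nu.\qquad\square
\end{aligned}
$$

**Remark 3.2.** If $T_r=\Gamma D/(2K\nu)$ is left unrounded, every integer $T\ge(K+1)T_r+1$ is still admissible. For $T>K$ this is contained in the theorem. For $T\le K$, repeat the construction with $T-1$ in place of $K$ and with the constants $g_q=f(x_q)$. This uses fewer neurons. The error is at most $\Gamma D\big(\frac1{2(T-1)}+\delta\big)$, which is below $\nu$ for small $\delta$ because $T-1>KT_r$.

## 4 Size of the constant regions

We now justify the correction in Remark 3.1. For a fixed latency, $n+1$ first-layer neurons cannot cut a high-dimensional ball into small regions.

**Proposition 4.1.** *For every $T\ge1$ there is an $n$ with the following property. Every r. d.t. LIF-SNN with $T$ time steps, $n_0=n$ and $n_1=n+1$ takes the same value at two points of the closed Euclidean unit ball that are at distance $1/2$. The depth and the other widths are arbitrary.*

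**Corollary 4.1.** *Theorem 3.1 becomes false if $D$ is replaced by $\operatorname{diam}_2(\Omega)$ or $\operatorname{diam}_\infty(\Omega)$ in $T_r$, even if arbitrary layers are allowed after the first.*

*Proof of Corollary 4.1.* Let $\Omega$ be the closed unit ball, $f(x)=x$ and $\mu=\nu=1/10$. Both diameters equal $2$, and $\Gamma=1$. With $\omega=0$ and $\theta=\sqrt n$ we get $K=1$. The modified formula gives $T_r=10$ and $T=21$ in every dimension. For the $n$ of Proposition 4.1, the error is at least $1/4>\mu+\nu$ at one of the two points. $\square$

The same example rules out repairing the printed $T_r$ by a factor independent of the dimension. We do not claim that $D$ is the smallest possible correction.

*Proof of Proposition 4.1.* The output depends only on the first-layer spikes, which we denote by $s(t)$. We construct a large convex set on which they are all constant.

1. **The dimension.** Define positive integers $N_t(h)$ for $0<h\le1$ by downward recursion on $t$, starting from $N_T(h)=\lceil h^{-2}\rceil$. For $t<T$, put $h_0=h$ and
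$$m_j=N_{t+1}(h_j/2),\qquad h_{j+1}=\frac{h_j}{4Tm_j}\qquad(j=0,1,2),\tag{3}$$
and set $N_t(h)=m_0+m_1+m_2$. Take $n=2N_0(1)-1$.

2. **Separating the neurons.** Split the $n+1$ first-layer neurons into $N_0(1)$ pairs. For the $k$-th pair, choose a unit vector $v_k$ orthogonal to the $n-1$ rows of $W^{[1]}$ outside that pair. Consider sets of the form
$$Q(x_0,S,h)=\Big\{x_0+\sum_{k\in S}\tau_kv_k:\ 0\le\tau_k\le h\Big\}.$$
Suppose $s(1),\dots,s(t)$ are constant on such a set. By (1), the potential before reset at time $t+1$ of a neuron with weight row $w$ is then an affine function of $\langle w,x\rangle$ on that set. (This observation also underlies Lemma 4.1 of the thesis.) So the two spikes of pair $k$ at time $t+1$ are monotone functions of $\tau_k$ alone if $k\in S$, and are constant if $k\notin S$.

3. **Fixing one time step after another.** For $t=0,\dots,T$, we find a set $Q_t=Q(x_0,S,h)$ on which $s(1),\dots,s(t)$ are constant, with
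$$0<h\le1,\qquad|S|=N_t(h),\qquad\|x_0\|\le\frac t{2T}.$$
Start with $Q_0=Q(0,[N_0(1)],1)$. Given $Q_t$ with $t<T$, take $h_j,m_j$ from (3). The intervals
$$I_j=[\,2h_{j+1},\ 2h_{j+1}+h_j/2\,]\subset(h_{j+1},h_j],\qquad j=0,1,2,$$
are disjoint. A monotone $\{0,1\}$-valued function is non-constant on at most one of them. Hence, for each $k\in S$, both spikes of pair $k$ at time $t+1$ are constant on one of the three intervals.

   Since $|S|=m_0+m_1+m_2$, there are a $j$ and a set $S'\subset S$ of size $m_j$ such that $I_j$ serves every $k\in S'$. Restrict $\tau_k$ to $I_j$ for $k\in S'$, and set the other $\tau_k$ to zero. This gives
$$Q_{t+1}=Q\Big(x_0+2h_{j+1}\sum_{k\in S'}v_k,\ S',\ h_j/2\Big)\subset Q_t,$$
on which $s(t+1)$ is constant. We have $|S'|=N_{t+1}(h_j/2)$, and the base point has moved by at most $2h_{j+1}m_j\le1/(2T)$.

4. **The two points.** Write $Q_T=Q(x_0,S,h)$. The average of $\|\sum_{k\in S}\pm v_k\|^2$ over all choices of signs is $|S|$. So $Q_T$ contains two points at distance at least $h\sqrt{|S|}\ge1$, and one of them is at distance at least $1/2$ from $x_0$. By convexity, there is an $x_1\in Q_T$ with $\|x_1-x_0\|=1/2$. As $\|x_0\|\le1/2$, both $x_0$ and $x_1$ lie in the unit ball. They have the same first-layer spikes and hence the same output. $\square$
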